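# Near-Exact Linear Programs of Polynomial Size for the Maximum-Weight Connected Subgraph Problem on Minor-Free Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programming bounds for the maximum-weight connected subgraph problem are very strong in practice, but the known guarantees are either weak or confined to small graph classes. This article studies the relaxation given by all valid inequalities with at most $k$ positive coefficients. It does not depend on the weights and has an extended formulation of size $n^{O(k)}$. We prove that its integrality gap, measured in cost plus forgone prize, is $1+O((\log k)^{-1/200})$ if the graph excludes a fixed minor and the vertices of negative weight have bounded degree. This covers arbitrary vertex weights on planar grids. It also covers the prize-collecting Steiner tree problem on minor-free graphs of any degree, for which the excluded minor is shown to be necessary. The proof rests on two randomized reduction techniques that concentrate the prizes on few vertices while almost preserving the gap.

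## 1 Introduction

In the *maximum-weight connected subgraph problem* (MWCSP) one is given a graph $G=(V,E)$ with weights $p:V\to\mathbb Q$ and seeks a connected vertex set $S$ of largest weight $p(S)$. The problem arises in network biology, conservation planning and image analysis, in the last two cases typically on grids. It contains the *prize-collecting Steiner tree problem* (PCSTP): subdivide each edge by a vertex whose weight is the negated edge cost.

Rehfeldt and Koch [17] solve large instances by combining reduction techniques with a directed cut formulation, and none of their instances requires branching. They close by suggesting the study of stronger formulations. One of their reduction techniques points to a candidate. Their *positive-vertex decomposition* bounds the optimum by splitting the graph into regions with one positive vertex each. How good can such a bound become if the weights may be split arbitrarily, and each part may have $k$ positive vertices?

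Exact polyhedral descriptions are known for special classes, such as series-parallel graphs [9] and graphs of independence number two [18] or three [16]. For planar graphs of any degree, LP-based algorithms achieve the factors $3$ and $2.88+\varepsilon$ [6]. Relaxations that route several terminals jointly were proposed for the Steiner tree problem in [8, 15], and a relaxation over small terminal groups underlies the recent factor $1.288$ for that problem [13]. The PCSTP has approximation schemes on planar graphs [4] and on minor-free graphs [12]. These schemes run a dynamic program on a graph built from the weights, so they do not provide a formulation. To the best of our knowledge, no weight-independent formulation of polynomial size with gap arbitrarily close to $1$ was known for the MWCSP or the PCSTP, even on grids.

This article shows that the splitting bound is such a formulation, provided that $G$ excludes a fixed minor and the negative vertices have bounded degree. The gap refers to the minimization objective $(1)$ below. Section 2 introduces the formulation and states the theorem. Section 3 develops the two reduction techniques behind it. Section 4 completes the proof and gives consequences and lower bounds.

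### 1.1 Preliminaries and Notation

We work with the rooted problem (RMWCSP). An instance $(V,E,R,p)$ consists of a connected graph and a set $R$ of vertices of weight zero that every solution must contain. Fix $r\in R$, and let $n:=|V|$ and $T:=\{v\mid p(v)>0\}$. The *loss* of a solution is

$$p(T)-p(S)=\sum_{v\in S,\ p(v)<0}|p(v)|+p(T\setminus S).\tag{1}$$

This is the objective of the Steiner arborescence problem solved in [17], and for a PCSTP it is the usual objective. Its minimum is denoted by $OPT$.

Two published results on $K_h$-minor-free graphs with non-negative edge lengths are used.

- **Padded decompositions** [2, 11]. For every $s>0$ there is a random partition of the vertices with the following properties. Any two vertices of a cluster have distance at most $s$ in the graph. Every ball of radius $t$ is split with probability $O_h(t/s)$.
- **Path separators** [1]. Given non-negative vertex weights, $O_h(1)$ rounds of the following operation leave only components with at most two thirds of the weight: delete $O_h(1)$ paths that are shortest paths in the graph present at the start of the round. (Vertex weights can be simulated by pendant vertices.)

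We also use Doob's $L^2$ maximal inequality and the weak-type Hardy–Littlewood inequality on the line.

## 2 From Node Separators to Few Positive Vertices

For $K\subseteq V\setminus\{r\}$, let $Q_K$ be the set of all $y\in\mathbb R^V$ for which there is a random connected set $S\ni r$ with

$$\Pr[v\in S]\le y(v)\ \text{ for all } v\in V,\qquad \Pr[v\in S]=y(v)\ \text{ for all } v\in K\cup\{r\}.\tag{2}$$

Thus $Q_K$ is the convex hull of the connected sets containing $r$, plus the cone of the unit vectors outside $K\cup\{r\}$. It is described by the valid inequalities $a^Ty\le b$ whose positive coefficients lie in $K\cup\{r\}$.

**Formulation 1.** *$Cut^k_r$*

$$\begin{aligned}\max\ &p^Ty\\ &y\in Q_K&&\text{for all }K\subseteq V\setminus\{r\},\ |K|\le k,\\ &y(v)=1&&\text{for all }v\in R,\\ &y(v)\in\{0,1\}&&\text{for all }v\in V.\end{aligned}$$

By the max-flow min-cut theorem, $Cut_r^1$ is the node separator formulation of [3]. Let $v_{LP}(Cut^k_r)$ be the optimal value of the LP relaxation, and set $LP_k:=p(T)-v_{LP}(Cut^k_r)$.

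**Proposition 1.** *$Q_K$ has an explicit extended formulation with $O(3^{|K|}|E|)$ variables and constraints. Hence the LP relaxation of $Cut^k_r$ has one of size $n^{O(k)}$.*

The formulation is the linear programming form [14] of the Dreyfus–Wagner recursion [7]. It is given in Appendix A.1.

The dual has a simple meaning. A *$k$-splitting* of $p$ is a finite family of weight functions $p_j$ that sum to $p$ on $V\setminus R$, each positive on at most $k$ vertices other than $r$. Let $v_r(p_j)$ be the largest $p_j$-weight of a connected set containing $r$. Restricting $p$ to the regions of a positive-vertex decomposition [17] gives a $1$-splitting.

**Proposition 2.** *$v_{LP}(Cut^k_r)$ is the minimum of $\sum_j\big(v_r(p_j)-p_j(R)\big)$ over all $k$-splittings.*

*Proof.* The maximum of $p_K^Ty$ over $Q_K$ is $v_r(p_K)$ if $p_K\le0$ outside $K\cup\{r\}$, and it is infinite otherwise. Apply LP duality to the intersection of the polyhedra $Q_K$ with the affine space on which $y=1$ on $R$. □

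The main result is the following.

**Theorem 3.** *For all $h$ and $\Delta$ there are constants $C$ and $k_0$ with the following property. If $G$ has no $K_h$ minor, every vertex of negative weight has degree at most $\Delta$, and $k\ge k_0$, then*

$$LP_k\le OPT\le\big(1+C(\ln k)^{-1/200}\big)\,LP_k.$$

The difficulty is that prizes act over long distances. Whether a long corridor is worth building may depend on very many small prizes along it, while each $Q_K$ sees only $k$ of them. We therefore do not round LP solutions. We fix one, choose weights for which it is nearly worst, and show that these weights carry almost all of their prize on $k$ vertices.

## 3 Reduction Techniques

Constants in $O(\cdot)$ depend only on $\Delta$ and on $h\ge4$, and $k$ is assumed to be large. Set

$$\alpha:=1/100,\qquad L_0:=\ln k,\qquad \delta:=L_0^{-\alpha/2}.$$

Fix an LP solution $y$ of $Cut_r^k$. Call the negative vertices *links* and all other vertices *points*. Delete the links with $y(v)=0$ and keep the component of $r$. Subdivide each edge between two links by a new point. Fix a set $B\ni r$ of original points, the *terminals*, with $y\ge\delta$ on $B$. Property (2) remains true for links and terminals.

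A *weighting* $(c,\pi)$ assigns costs $c\ge0$ to the links and prizes $\pi\ge0$ to $B\setminus\{r\}$. Define

$$\operatorname{val}(c,\pi):=\min\{c(S)-\pi(S)\mid r\in S,\ S\text{ connected}\},$$

$$\operatorname{gap}(c,\pi):=\operatorname{val}(c,\pi)-c^Ty+\pi^Ty,\qquad \mu(c,\pi):=c^Ty+\pi(B).$$

The goal is the following additive bound. Its proof is completed in Section 4.

**Proposition 4.** *Every weighting satisfies $\operatorname{gap}(c,\pi)\le O(\delta^2)\,\mu(c,\pi)$.*

Given $c$, regard $G$ as a metric space $(X,d)$. Each edge at a link $v$ is a segment of length $c(v)/2$, all other edges have length zero, and locations at distance zero are identified. Let $X_v$ be the union of the edges at $v$. We write $D(A,s)$ for the closed $s$-neighborhood of $A$, and $|Y|$ for the length of $Y$. For a finite union $Y$ of closed arcs put

$$\operatorname{cost}(Y):=\sum_v\min\{c(v),|Y\cap X_v|\}\le|Y|.$$

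This function is subadditive. A vertex set $S$ is identified with the union of its points and its stars $X_v$, which has cost $c(S)$. Then

$$\operatorname{val}(c,\pi)=\min\{\operatorname{cost}(Y)-\pi(Y)\mid r\in Y\subseteq X,\ Y\text{ connected}\}.\tag{3}$$

Indeed, take a minimal subtree of $Y$ containing the terminals of $Y$. If it enters the interior of a star $X_v$, it contains two whole edges of that star, and these pay for $v$.

**Proposition 5.** *If $r\in B'\subseteq B$ and $y\ge\delta'$ on $B'$, then a minimum spanning tree of $(B',d)$ has length at most $2\Delta\, c^Ty/\delta'$.*

*Proof.* Join two members of $B'$ if their distance is at most $2s$, and let $n(s)$ be the number of resulting classes. The tree has length $2\int_0^\infty (n(s)-1)\,ds$.

For a class $A\not\ni r$, consider the links with neighbors both inside and outside $D(A,s)$. They separate $A$ from $r$, so their $y$-values sum to at least $\delta'$ by (2). A point $u$ lies in $D(A,s)$ for at most one class. A link $v$ is counted through its neighbor $u$ only if $d(u,B')\le s<d(u,B')+c(v)$. Integrating over $s$ gives the claim. □

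### 3.1 Sampling an Extremal Weighting

We measure how scattered the prizes are by a damped entropy:

$$U(\pi):=\sum_t\pi(t)\,\varphi\Big(\ln\frac{\pi(B)}{\pi(t)}\Big),\qquad \varphi(x):=L_0^{-\alpha}-(L_0+x)^{-\alpha}.$$

Terms with $\pi(t)=0$ vanish. The function $U$ is continuous and homogeneous, and $0\le U\le\delta^2\pi(B)$. The map $x\mapsto x\varphi(\ln(1/x))$ has second derivative $(\varphi''-\varphi')/x<0$. Each summand of $U$ is its perspective, and is therefore concave in $\pi$.

Let $(c,\pi)$ maximize $\operatorname{gap}-U$ on the compact set $\mu=1$, and let $g^*$ be the maximum. By homogeneity,

$$\operatorname{gap}\le U+g^*\mu\quad\text{for all weightings.}\tag{4}$$

It suffices to show $g^*\le O(\delta^2)$, so assume $g^*\ge0$. Since $\operatorname{val}\le0$, also $g^*\le1$. For $L\in\{L_0,2L_0,4L_0,\dots\}$ let

$$B_L:=\{t\in B\mid e^{-2L}\pi(B)<\pi(t)\le e^{-L}\pi(B)\}.$$

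Let $q\ge64$. A *$q$-sampling* consists of:

- disjoint groups $A_i\subseteq B$ with $q\,\pi(A_i)\le\pi(B)$;
- independent multipliers $\xi_i$, equal to $(q+1)/2$ with probability $1/q$ and to $1/2$ otherwise;
- a random weighting $(c',\pi')$ with $\pi'=\xi_i\pi$ on $A_i$ and $\pi'=\pi$ elsewhere.

Each $\xi_i$ has mean $1$ and variance at most $q$. The sampling has *error* $\omega\ge0$ if

$$\mathbb E\,c'^Ty\le c^Ty+\omega\qquad\text{and}\qquad\mathbb E\operatorname{val}(c',\pi')\ge\operatorname{val}(c,\pi)-\omega.$$

**Proposition 6.** *Every $q$-sampling of error $\omega$ satisfies*

$$\pi\Big(B_L\cap\bigcup_iA_i\Big)=O\Big(\frac{\omega L^{1+\alpha}}{\ln q}\Big).$$

*Proof.* Apply (4) to $(c',\pi')$ and take expectations. This gives $\operatorname{gap}(c,\pi)-2\omega\le\mathbb EU(\pi')+g^*(1+\omega)$, and hence

$$U(\pi)-\mathbb EU(\pi')\le3\omega.$$

By concavity, no summand of $U$ increases in expectation. Let $t\in B_L\cap A_i$ and $x:=\ln(\pi(B)/\pi(t))$. The conditional mean of $\pi'(B)$ is at most $\pi(B)$ if $\xi_i=1/2$, and at most $2\pi(B)$ otherwise. By Jensen's inequality, the expected summand of $t$ is at most

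$$\pi(t)\Big[\frac{q-1}{2q}\varphi(x+\ln2)+\frac{q+1}{2q}\varphi(x-\ln q+\ln4)\Big]\le\pi(t)\Big[\varphi(x)-\frac{\ln q}4\varphi'(x)\Big].$$

Finally, $\varphi'(x)\ge\alpha(3L)^{-1-\alpha}$. □

In the rest of Section 3 we fix $L$, **assume $\pi(B_L)\ge L^{-\alpha}$**, and construct samplings that contradict Proposition 6. Note that $\pi(t)\le e^{-L}$ on $B_L$ and that $1/\delta\le L^{\alpha/2}$.

### 3.2 A Mostly Flat Skeleton

Set

$$J_1:=L^{0.1},\qquad J_2:=L^{0.7},\qquad \beta:=L^{-3\alpha},\qquad \eta:=\beta^4.$$

For a link $v$ let $m(v):=c(v)y(v)$ be its *mass* and $b(v):=c(v)+d(X_v,B)$ its *scale*. For $s>0$ let

$$w_s(v):=\min\{1,\ s/b(v),\ L^2b(v)/s\},$$

with $w_s(v):=0$ if $b(v)=0$. We choose a base scale at random, in the spirit of the shifting arguments of [5, 13].

**Proposition 7.** *There are $\rho\in[e^{-L},e^{-L/2}]$ and a tree $\Sigma\subseteq X$ with $B\subseteq D(\Sigma,\rho)$ and $|\Sigma|=O(1/\delta)$ such that the following holds for $J\in\{J_1,J_2\}$, where $\theta$ is a constant multiple of $J/(\delta L)$.*

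1. *Every connected $\Sigma^*\subseteq X$ with $\Sigma\subseteq D(\Sigma^*,\rho e^{5J}/2)$ has length at least $|\Sigma|-\theta$.*
2. *The links with $\rho\le b(v)\le\rho e^{5J}$ have total mass $O(J/L)$.*
3. *$\sum_vm(v)w_s(v)=O(\ln L/L)$ for $s\in\{\rho e^{2J},\rho e^{4J}\}$.*

*Proof.* Let $\ell(s)$ be the infimum of the lengths of trees whose $s$-neighborhood contains $B$. This function is non-increasing, and $\ell(0)=O(1/\delta)$ by Proposition 5.

Choose $\ln(1/\rho)$ uniformly in $[L/2,L]$. Then $\ell(\rho)-\ell(\rho e^{5J})$ has expectation $O(J/(\delta L))$. The sums in 2 and 3 have the stated orders in expectation, because the total mass is at most $1$ and $\int w_s(v)\,ds/s=O(\ln L)$. By Markov's inequality, one $\rho$ satisfies all of these finitely many bounds. Take $\Sigma$ of length at most $\ell(\rho)+1/L$. □

For the rest of this subsection and the next, fix $J\in\{J_1,J_2\}$ and put

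$$\sigma_0:=\rho e^{J},\qquad\lambda:=\rho e^{2J},\qquad\Lambda:=\rho e^{4J},\qquad\zeta:=\beta^2\sqrt{J/L}.$$

Near most of its locations, $\Sigma$ is an isolated and almost shortest path. This is a simple metric relative of Jones's theorem that a curve of finite length is flat at most locations and scales [10].

**Proposition 8.** *There is a set $\Phi\subseteq\Sigma$ with $|\Sigma\setminus\Phi|=O(\theta/\zeta)$ such that each $x\in\Phi$ is the midpoint of an arc $\gamma\subseteq\Sigma$ of length $2\Lambda$ with the following properties.*

1. *The ends of $\gamma$ have distance at least $(2-\zeta)\Lambda$.*
2. *$|(\Sigma\setminus\gamma)\cap D(x,\Lambda/2)|\le\zeta\Lambda$.*
3. *$\Phi\cap D(x,\Lambda/2)\subseteq\gamma$ and $r\notin D(x,\Lambda/2)$.*

*Proof.* Each modification below leaves $\Sigma$ within distance $O(\Lambda)$ of a connected set. By Proposition 7.1 it therefore saves at most $\theta$. Note that $\Lambda\le\theta$.

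*Pruning.* Root $\Sigma$ anywhere. Let $\Sigma'$ consist of the root and all locations with a descendant at tree distance $\Lambda$. Then $|\Sigma\setminus\Sigma'|\le\theta$. Below each non-root leaf of $\Sigma'$ lies a pruned arc of length $\Lambda$. So the leaves and branch points of $\Sigma'$ have total degree $O(\theta/\Lambda)$.

*Contacts.* Choose a maximal family of $n'$ pairs of locations of $\Sigma'$ with two properties. Each pair has distance at most $\Lambda$ in $X$. All $2n'$ locations have tree distance at least $10\Lambda$ from each other and from the leaves and branch points.

Add an abstract edge of length at most $\Lambda$ for each pair. Any cycle uses an added edge. Hence it contains a whole arc of $\Sigma'$ of length $2\Lambda$ that starts at an end of this edge. Deleting the interiors of $n'$ such arcs, one cycle at a time, preserves connectivity and saves at least $n'\Lambda$ overall. Hence $n'\le\theta/\Lambda$.

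Let $\Sigma''$ consist of the locations of $\Sigma'$ at tree distance at least $20\Lambda$ from the leaves, the branch points and these $2n'$ locations. Then $|\Sigma\setminus\Sigma''|=O(\theta)$. By maximality, two locations of $\Sigma''$ at distance at most $\Lambda$ have tree distance less than $10\Lambda$. In particular, a ball of radius $\Lambda/2$ meets $\Sigma''$ in length at most $20\Lambda$.

*Averaging.* For $x\in\Sigma''$, consider the arc of $\Sigma'$ of length $20\Lambda$ centered at $x$. Let $e(x)$ be its length minus the distance of its ends. Disjoint arcs of this kind can be replaced simultaneously by shortest paths. Averaging over their offset gives $\int_{\Sigma''}e(x)\,dx\le20\Lambda\theta$. By Fubini's theorem, also

$$\int_{\Sigma''}|D(x,\Lambda/2)\cap(\Sigma\setminus\Sigma'')|\,dx=O(\Lambda\theta).$$

Let $\Phi$ be the set of $x\in\Sigma''\setminus D(r,\Lambda/2)$ at which both integrands are at most $\zeta\Lambda$. It has the required size.

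On the arc of length $20\Lambda$ around $x\in\Phi$, tree distance exceeds distance by at most $\zeta\Lambda$. This gives property 1. It also shows $\Sigma''\cap D(x,\Lambda/2)\subseteq\gamma$, from which properties 2 and 3 follow. □

### 3.3 Series Reductions

The first reduction samples consecutive sections of a flat corridor. It shows that most of the prize of $B_L$ must lie near a very short part of $\Sigma$.

**Proposition 9.** *There is a set $B^J\subseteq B_L$ with*

$$\pi(B_L\setminus B^J)=O(L^{-2\alpha})\qquad\text{and}\qquad|\Sigma\cap D(B^J,\lambda)|=O\big(L^{0.065}\sqrt{J/L}\big).$$

Choose a maximal set of *centers* in $\Phi$ with mutual distances at least $\Lambda/100$. There are $O(|\Sigma|/\Lambda)$ centers. By Proposition 8.3, each location lies in $O(1)$ of the balls $D(x,\Lambda/4)$. Discard the centers whose ball contains no terminal.

Fix a center $x$ with arc $\gamma$. A link or terminal is *near* if it has a neighbor in $D(x,\Lambda/4)$ or lies in this ball, respectively. Let $\mu_x$ be the mass of the near links plus the prize of the near terminals. Then $\sum_x\mu_x=O(1)$.

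**Levels and Slabs**

Let $a$ be an end of $\gamma$. Define the *level* $f(u):=d(a,u)-d(a,x)$ and the *height* $\operatorname{ht}(u):=d(u,\gamma)$. Both are $1$-Lipschitz. By Proposition 8.1, the level on $\gamma$ differs from signed arc length by at most $\zeta\Lambda$. Hence

$$d(x,u)\le|f(u)|+2\operatorname{ht}(u)+\zeta\Lambda.\tag{5}$$

For a link $v$, let $I(v)$ be the smallest interval containing the levels of its neighbors. It has length at most $c(v)$.

Let $\nu$ be the image under $f$ of the sum of two measures: length on $(\Sigma\setminus\gamma)\cap D(x,\Lambda/2)$, and $(1-f')\,du$ on $\gamma$, where $u$ is arc length from $a$. Its total mass is at most $2\zeta\Lambda$. A level $s$ is *good* if

- $\nu([s-w,s+w])\le\eta w/10$ for all $w>0$;
- the near links with $s\in I(v)$ have total $y$-value at most $L^2$;
- no point has level $s$.

By the Hardy–Littlewood and Markov inequalities, the other levels have measure $O(\zeta\Lambda/\eta+\mu_x/L^2)$.

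Divide $[-\Lambda/50,\Lambda/50]$ into intervals of length between $\lambda$ and $2\lambda$. An interval is *defective* if it has no good level, or if the near terminals with level in it have prize above $L^2\lambda$. The defective intervals have total length

$$O(\zeta\Lambda/\eta+\mu_x/L^2).\tag{6}$$

Pick one good level $s_j$ in each other interval, and a location $x_j\in\gamma$ of that level. These *cut levels* divide the real line into open *slabs*, two of which are unbounded. A slab is *sampled* if its ends come from adjacent intervals. It then has length at most $4\lambda$ and near prize at most $2L^2\lambda$. If there is no sampled slab, nothing is done at $x$.

Define $\sigma(u):=\sigma_0+\min_j|f(u)-s_j|$. Goodness has two consequences.

**(G1)** Moving a length $w$ from $x_j$ along $\gamma$ raises or lowers the level, according to the direction, by at least $(1-\eta/10)w$.

This holds because the traversed arc has levels in $[s_j-w,s_j+w]$.

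**(G2)** Every near terminal $t$ satisfies $\operatorname{ht}(t)\le\eta\,\sigma(t)$.

To see this, take $z\in\Sigma$ within distance $\rho$ of $t$ and put $H:=\operatorname{ht}(z)$. The first $H/2$ of the path in $\Sigma$ from $z$ to $\gamma$ lies in $D(x,\Lambda/2)\setminus\gamma$. So $H/2\le\eta(|f(z)-s_j|+H/2)/10$ for every $j$. Now use $\eta\sigma_0\ge2\rho$.

Call a point $u\in D(x,\Lambda/10)$ *low* if $\operatorname{ht}(u)\le\beta^3\sigma(u)$, and *high* if $\operatorname{ht}(u)>\beta^2\sigma(u)$. By (G2), every such point within distance $\rho$ of a terminal is low. Hence

$$\text{a link with a non-low neighbor in }D(x,\Lambda/10)\text{ has }b(v)\ge\rho.\tag{7}$$

**The Sampled Weighting**

Choose a radius in $[\Lambda/20,\Lambda/10]$, and call the points within this distance of $x$ *inner*. A link is *inner* if all of its neighbors are inner and $c(v)\le\Lambda$. The other links with an inner neighbor are *boundary links*. A boundary link is *tolled* if $b(v)\ge\Lambda/L^2$.

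For a uniformly random radius, a near link is a boundary link with probability $O(\min\{1,c(v)/\Lambda\})$. Near links have $b(v)\le c(v)+\Lambda/2$. We may therefore fix a radius with

$$\Lambda\cdot y(\text{tolled links})=O\Big(\sum_{v\text{ near}}m(v)w_\Lambda(v)\Big).\tag{8}$$

An inner neighbor $u$ of an untolled boundary link is within $\Lambda/L^2$ of a terminal and has $d(x,u)\ge\Lambda/20-\Lambda/L^2$. By (G2) and (5), $\operatorname{ht}(u)\le2\eta\Lambda$ and $|f(u)|\ge\Lambda/25$. So *$u$ is low and lies in an unbounded slab*. By the same two inequalities, all near terminals in sampled slabs are inner.

An inner link is *crossing* if $I(v)$ contains a cut level. Its cost is divided into shares $c_i(v)$, proportional to the lengths of the intersections of $I(v)$ with the slabs $i$. A non-crossing link gives its whole cost to its own slab. For a large constant $C_1$, and each slab $i$ that $I(v)$ meets, set

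$$c_i^+(v):=c_i(v)+C_1\beta\,c_i(v)\,[\,b(v)\ge\rho\,]+C_1\sigma_0\,[\,v\text{ crossing}\,].$$

Let $A_i$ be the set of inner terminals in slab $i$. For a sampled slab define

$$a_i:=\min\{\operatorname{cost}(Y)-\pi(Y\cap A_i)\mid Y\subseteq X\text{ connected and containing both of its locations }x_j\}.$$

Then $|a_i|=O(L^2\lambda)$.

**Transformation 1** (Series sampling)**.**

1. Let $q:=e^J$. Draw $\xi_i$ for each sampled slab, and set $\xi_i:=1$ for the other slabs.
2. Multiply the prizes in $A_i$ by $\xi_i$.
3. Set $c'(v):=\sum_i\xi_ic_i^+(v)$ for inner links.
4. Let $\Xi:=qL^2\lambda+\max_{\mathcal I}\big|\sum_{i\in\mathcal I\text{ sampled}}(\xi_i-1)a_i\big|$, where $\mathcal I$ ranges over all runs of consecutive slabs.
5. Add $C_2(\Lambda+\Xi)$ to the cost of each tolled link, for a large constant $C_2$.

The groups satisfy $q\pi(A_i)\le2qL^2\lambda\le\pi(B)$. There are at most $\Lambda/\lambda$ sampled slabs, so Doob's inequality gives

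$$\mathbb E\,\Xi=O\big(qL^2\lambda+L^2\sqrt{q\lambda\Lambda}\big)\le\Lambda/L.$$

**Straightening**

A solution may pass a cut level far from $\gamma$. The next proposition moves it onto $\gamma$. The essential point is that, apart from a tiny charge at each cut level, only links of scale at least $\rho$ pay for this, and they pay only a fraction $O(\beta)$ of their cost.

Let $H_i$ be the graph formed by the inner points in slab $i$ and the inner links for which $I(v)$ meets it. For each finite end $s_j$ of the slab, add an *end node* of level $s_j$, adjacent to the links with $s_j\in I(v)$. The levels of two neighbors of a link $v$ in $H_i$ differ by at most $c_i(v)$.

**Proposition 10.** *Let $F$ be a connected induced subgraph of $H_i$ containing an end node, and suppose that it contains every end node adjacent to one of its links. Then there is a connected $Y\subseteq X$ with $\operatorname{cost}(Y)\le c_i^+(F)$ that contains all low points of $F$, and contains $x_j$ for each end node $s_j$ of $F$.*

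*Proof.* We may assume that $F$ contains a link. Pass to a spanning tree of $F$ in which each crossing link is adjacent to an end node. Delete the points that are not high, and call the components containing end nodes *caps*.

Consider the components $Q$ of the tree minus the caps. They contain no crossing link. If such a $Q$ has no low point and joins two caps, merge the three into one cap. Discard any other $Q$ without a low point.

Every link of a cap is now crossing or has a non-low neighbor. Every remaining $Q$ contains a low point. It is attached to each cap by at most one edge $\{v,u\}$, where $v$ is a link of the cap and $u$ is a point that is not high.

*Connectors.* For each such edge we join $Q$ to $\gamma$ by a shortest path. Write $\sigma:=\sigma(u)$.

- If $v$ is crossing, start at $u$. The length is at most $\beta^2\sigma\le\beta^2(\sigma_0+c_i(v))$, and we charge it to $v$.
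- Otherwise, the neighbor $w$ of $v$ towards the end node is high. Follow the tree from $w$ through $v$ and $u$ to a first low point $u'$ of $Q$. Let $z$ be the cost of this path.
  - If $z\ge\beta\sigma$, start at $u$. The length is at most $\beta^2\sigma\le\beta z$.
  - If $z<\beta\sigma$, then $\sigma(w)\ge\sigma/2$ and $\sigma(u')\le2\sigma$. Hence $z\ge\operatorname{ht}(w)-\operatorname{ht}(u')\ge\beta^2\sigma/4$. Start at $u'$. The length is at most $2\beta^3\sigma\le8\beta z$.

In the last two cases we charge the links of the path, each of which has a non-low neighbor. Every link is charged $O(\Delta)$ times. In all cases the connector ends at a level within $2\beta\sigma(u)$ of $f(u)$.

*Caps.* Replace each cap $K$ by the smallest arc of $\gamma$ that contains the locations $x_j$ of its end nodes and the ends of its connectors.

The levels of the end nodes of $K$ and of its attachment points $u$ lie in an interval of length at most $c_i(K)$. In particular $\sigma(u)\le\sigma_0+c_i(K)$. By (G1), the arc has length at most

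$$c_i(K)+O(\beta)\big(\sigma_0+c_i(K)\big).$$

Each cap contains a crossing link, to which we charge the term $O(\beta\sigma_0)$.

Let $Y$ consist of these arcs, the connectors and the remaining components $Q$. It is connected and contains the required locations. A charged link either has $b(v)\ge\rho$, or by (7) it is crossing and has $c_i(v)<\rho\le\sigma_0$. In both cases its charge is at most $c_i^+(v)-c_i(v)$ if $C_1$ is large. □

**Proposition 11.** *Every outcome of Transformation 1 satisfies $\operatorname{val}(c,\pi)\le\operatorname{val}(c',\pi')+O(\Xi)$.*

*Proof.* Let $S$ be optimal for $(c',\pi')$. We may assume that it contains all neighbors of its links. Let $n_T$ be its number of tolled links. An *entry* is an inner point adjacent to a boundary link of $S$.

Let $F_i$ be the subgraph of $H_i$ induced by $S$ and the end nodes adjacent to links of $S$. The root is not inner, so each component of $F_i$ contains an end node or an entry. At most $2+\Delta n_T$ slabs contain entries.

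Call a slab *open* if it has no entry and $F_i$ connects its two end nodes. Then $F_i$ is connected. Follow a path in $S$ from any inner vertex towards the root, until it first reaches a slab with an entry. All slabs strictly in between are open. Consequently, the open slabs form $O(1+n_T)$ runs, and only $O(1+n_T)$ other slabs have $F_i\ne\emptyset$.

Build $Y\subseteq X$ as follows.

1. Keep all vertices of $S$ that are not inner.
2. In each unsampled slab, apply Proposition 10 to the components of $F_i$ that have an end node, and keep the other components.
3. In each open sampled slab, take a set attaining $a_i$. In each other sampled slab with $F_i\neq\emptyset$, take the arc of $\gamma$ between its two locations $x_j$, which has length $O(\lambda)$.
4. If $n_T>0$, add $\gamma$ and join every entry at a tolled link to it. This costs $O(\Lambda n_T)$.

Whenever an inner link of $S$ crosses $s_j$, the sets chosen on both sides contain $x_j$. Entries at untolled links are low points of unbounded slabs and are retained. All other entries are joined to $\gamma$. Thus the entries of each component of the inner part of $S$ remain connected to each other and to the sets substituted for it. So $Y$ is connected and contains $r$.

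Under $(c',\pi')$, slab $i$ contributes $\xi_i\big(c_i^+(F_i)-\pi(F_i)\big)$ to the value of $S$.

- For an unsampled slab, this is at least the contribution of its substitute to the value of $Y$, because terminals are low.
- For an open sampled slab, it is at least $\xi_ia_i$ by Proposition 10. Its substitute contributes at most $a_i$.
- For any other sampled slab, it is at least $-2qL^2\lambda$.

Summing over the runs and the remaining slabs gives

$$\operatorname{cost}(Y)-\pi(Y)\le\operatorname{val}(c',\pi')-C_2(\Lambda+\Xi)n_T+O(\Lambda n_T)+O\big((1+n_T)\Xi\big).$$

Choose $C_2$ large and apply (3). □

*Proof of Proposition 9.* Inner links have $b(v)\le2\Lambda$. The terms $C_1\sigma_0$ add $O(\sigma_0L^2\Lambda/\lambda)\le\Lambda/L$ to $\mathbb Ec'^Ty$. By (8) and Proposition 11, Transformation 1 at $x$ therefore has error

$$\omega_x=O\Big(\beta\sum_{\substack{v\text{ near}\\ \rho\le b(v)\le2\Lambda}}m(v)+\sum_{v\text{ near}}m(v)w_\Lambda(v)+\frac\Lambda L\Big).$$

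Each link is near $O(1)$ centers. So Proposition 7 gives

$$\sum_x\omega_x=O\Big(\frac{\beta J+\ln L+1/\delta}{L}\Big)=O\Big(\frac{\beta J}L\Big).$$

Let $B^J$ consist of the terminals of $B_L$ that belong to no sampled slab of any center. Apply Proposition 6 to each center separately and sum. This yields $\pi(B_L\setminus B^J)=O(\beta L^\alpha)=O(L^{-2\alpha})$.

Now let $z\in\Phi$ be within $\lambda$ of some $t\in B^J$, and let $x$ be a center within $\Lambda/100$ of $z$. This center was not discarded. We have $z\in\gamma$ and $|f(t)|\le\Lambda/100+\lambda$. As $t$ is in no sampled slab, the interval containing $f(t)$ or an adjacent interval is defective. So $f(z)$ is within $O(\lambda)$ of a defective interval.

The part of $\gamma$ with levels in a set $E'$ has length at most $|E'|+\zeta\Lambda$. By (6), such locations $z$ have total length $O(\zeta/(\eta\delta)+L^{-2})$, summed over all centers. Adding $|\Sigma\setminus\Phi|=O(\theta/\zeta)$ gives

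$$O\Big(\frac{\sqrt{J/L}}{\beta^2\delta}\Big)=O\big(L^{0.065}\sqrt{J/L}\big).\qquad\square$$

### 3.4 Parallel Reductions

Let $B':=B^{J_1}\cap B^{J_2}$, and write $\lambda_1:=\rho e^{2J_1}$ and $\lambda_2:=\rho e^{2J_2}$. Proposition 9 gives

$$\pi(B')\ge\tfrac12L^{-\alpha},\qquad|\Sigma\cap D(B',\lambda_1)|=O(L^{-0.385}),\qquad|\Sigma\cap D(B',\lambda_2)|=O(L^{-0.085}).\tag{9}$$

The skeleton near $B'$ is thus cheap enough to be bought. The second reduction cuts the neighborhood of $B'$ into small pieces that hang from it. This is the only place where the excluded minor is used.

**Pieces**

Take the components of $\Sigma\cap D(B',\lambda_1)$ that meet $D(B',\lambda_1/2)$. Each has length at least $\lambda_1/2$, unless it is all of $\Sigma$. While two components have distance at most $4\lambda_1$, join them by a shortest path. The resulting set $Z$ has length $O(L^{-0.385})$.

Choose a radius in $[\lambda_1/10,\lambda_1/5]$, and now call the points within this distance of $B'$ *inner*. A link is *inner* if all its neighbors are inner and $c(v)\le\lambda_1$. The other links with an inner neighbor are *boundary links*.

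An inner point $u$ satisfies

$$d(u,Z)\le d(u,B)+\rho\le\lambda_1/4.$$

Hence all points in one component of the inner graph are close to the same component of $Z$.

For a uniformly random radius, a link with $c(v)\le\lambda_1$ is a boundary link with probability $O(c(v)/\lambda_1)$. Its inner neighbors are within $b(v)+\rho$ of $Z$. A boundary link with $c(v)>\lambda_1$ has $b(v)\le2c(v)$. By Proposition 7.3 we can fix a radius with

$$\sum_{v\text{ boundary}}y(v)\sum_{u\sim v,\ u\text{ inner}}d(u,Z)=O(\ln L/L).\tag{10}$$

Put $M:=\rho e^{J_2}$.

**Proposition 12.** *The inner graph contains a set of* cut links *of total $y$-value $O(1/(L\lambda_1))$, and $O(L/M)$ paths of length at most $L^2\lambda_1$ each, whose deletion leaves only components of prize at most $M$.*

*Proof.* Apply the path separator theorem recursively, with weights $\pi$, to all components of prize above $M$. As $M\ge e^{-L}$, none is left after $O(L)$ rounds.

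In each round, also take a padded decomposition of the current graph with diameter $L^2\lambda_1$. Declare a link cut if it is separated from one of its current neighbors. This has probability $O(c(v)/(L^2\lambda_1))$, so we can choose a decomposition that cuts $y$-value $O(1/(L^2\lambda_1))$. These decompositions do not affect the recursion.

For each cluster of prize above $M$, and each separator path of the round that meets it, record the subpath between its first and last vertex in the cluster. It is a shortest path of the current graph, so its length is at most $L^2\lambda_1$. Each round records $O(1/M)$ subpaths.

Suppose that a connected set of prize above $M$ avoids all cut links and recorded subpaths. If it is present at the start of a round, it lies in one cluster, and this cluster has prize above $M$. So the set avoids the separator paths of that round. It therefore survives all rounds, a contradiction. □

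Call the vertices of these paths *bought*, and also $r$ if it is inner. Add the bought points and the stars of the bought links to $Z$. Join each path, and $r$ if it is bought, to the component of $Z$ belonging to its inner component. The added length is $O(L^3\lambda_1/M+\lambda_1)$, so still $|Z|=O(L^{-0.385})$.

Call the boundary links and the unbought cut links *tolled*. The *pieces* $W_i$ are:

- the components left by deleting the cut links and bought vertices from the inner graph, provided they meet $B'$;
- the singletons formed by the bought terminals of $B'$.

The pieces are disjoint, cover $B'$, avoid $r$ and have prize at most $M$. Let $Z_i$ be the component of $Z$ belonging to $W_i$. The *net worth* of $W_i$ is

$$a_i:=\max\{\pi(Y\cap W_i)-\operatorname{cost}(Y)\mid Y\cup Z_i\text{ connected}\}\in[0,M].$$

**Transformation 2** (Parallel sampling)**.** Given $q$ and a set of *sampled* pieces:

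1. Draw $\xi_i$ for each sampled piece, and set $\xi_i:=1$ for the other pieces.
2. Multiply all costs and prizes in $W_i$ by $\xi_i$.
3. For each tolled link $v$ and each neighbor $u$ of $v$ in a piece $W_i$, add $(1+\xi_i)\,d(u,Z_i)$ to the cost of $v$.

By (10) and Proposition 12, $\mathbb E\,c'^Ty\le c^Ty+O(\ln L/L)$.

Let $S$ be optimal for $(c',\pi')$. Let $\mathcal I$ index the pieces that it meets, and let $S_0$ be its part outside all pieces. For $i\in\mathcal I$, join each $u\in S\cap W_i$ to $Z_i$ by a shortest path, once for each tolled link of $S$ adjacent to $u$. Let $z_i$ be the total length of these paths.

Every component of $S\cap W_i$ has a neighbor in $S\setminus W_i$. So it touches $Z_i$ or one of these paths. Hence $c(S\cap W_i)-\pi(S\cap W_i)+z_i\ge-a_i$, and therefore

$$\operatorname{val}(c',\pi')\ge v_0-\sum_{i\in\mathcal I}\xi_ia_i,\qquad\text{where}\quad v_0:=c(S_0)-\pi(S_0)+\sum_{i\in\mathcal I}z_i.\tag{11}$$

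Conversely, take the union of $S_0$, these paths, and, for $i\in\mathcal I$, the sets $Z_i$ and sets attaining $a_i$. It is connected and contains $r$. Its value under $(c,\pi)$ is at most

$$v_0+|Z|-\sum_{i\in\mathcal I}a_i.\tag{12}$$

**Rich and Poor Pieces**

Walk once around the tree $\Sigma$, traversing each part twice. Divide the walk into $O(1/(\delta\lambda_2))$ disjoint time intervals of length at most $\lambda_2/2$, called *blocks*.

Give each piece a *position*: a time at which the walk is within distance $\rho$ of one of its terminals in $B'$. At this time the walk is in $Z_i$. By (9), the blocks containing positions have total length $O(L^{-0.085})$.

For a time interval $I$, let $a(I)$ be the total net worth of the pieces with position in $I$. A piece is *rich* if $a(I)\ge2|I|$ for every subinterval $I$ of its block that contains its position. Otherwise it is *poor*.

**Proposition 13.** *The assumption $\pi(B_L)\ge L^{-\alpha}$ is false.*

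*Proof.* We bound the prize of $B'$ in poor and in rich pieces separately.

*Poor pieces.* Their positions are covered by intervals with $a(I)<2|I|$. A minimal such cover uses no time more than twice. So the poor pieces have total net worth $O(L^{-0.085})$.

Sample the poor pieces with $q=e^{L/4}$. This is admissible because $qM\le L^{-\alpha}\le\pi(B)$. By (11) and (12),

$$\operatorname{val}(c,\pi)-\operatorname{val}(c',\pi')\le|Z|+\sum_{i\text{ poor}}\xi_ia_i.$$

The error is thus $O(L^{-0.085})$. By Proposition 6, the terminals of $B'$ in poor pieces have prize $O(L^{-0.075})$.

*Rich pieces.* Sample the rich pieces instead, with $q=e^{J_2/2}$. Call a block *reached* if it contains the position of a piece in $\mathcal I$. We improve the solution of (12) in every reached block.

First add the optimal sets of all pieces that share a position with a piece in $\mathcal I$. Then remove the positions of $\mathcal I$ from the block. Consider each remaining interval $I$ that contains the position of a rich piece. Add the corresponding part of the walk, together with $Z_j$ and an optimal set for every piece $j$ positioned in $I$.

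The result is connected, since an end of $I$ is a position of $\mathcal I$. The sets $Z_j$ are already paid for in (12). So the value decreases by at least $a(I)-|I|\ge a(I)/2$.

Thus every rich piece $j\notin\mathcal I$ in a reached block gains at least $a_j/2\ge(1-\xi_j)a_j$. Comparing with (11) gives

$$\operatorname{val}(c,\pi)-\operatorname{val}(c',\pi')\le|Z|+\sum_{\text{blocks}}\Big|\sum_{i\text{ rich in the block}}(\xi_i-1)a_i\Big|.$$

We have $\sum_ia_i^2\le M$. By the Cauchy–Schwarz inequality, the last sum has expectation

$$O\Big(\sqrt{qM/(\delta\lambda_2)}\Big)=O\big(e^{-J_2/4}/\sqrt\delta\big).$$

The error is therefore $O(L^{-0.385})$. By Proposition 6, the terminals of $B'$ in rich pieces have prize $O(L^{-0.385+1.01-0.7})=O(L^{-0.075})$.

Altogether $\pi(B')=O(L^{-0.075})$, which contradicts (9). □

## 4 Bounding the Integrality Gap

### 4.1 Proof of the Main Result

*Proof of Proposition 4.* By Proposition 13, the extremal weighting satisfies

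$$\sum_L\pi(B_L)\le\sum_{j\ge0}(2^jL_0)^{-\alpha}=O(\delta^2).$$

Let $K$ be the set of terminals with $\pi(t)>e^{-L_0}\pi(B)$. Then $|K|\le k$, and every other terminal of positive prize lies in some $B_L$. The random set provided by $y\in Q_K$ shows that

$$\operatorname{val}(c,\pi)\le c^Ty-\sum_{t\in K}\pi(t)y(t).$$

Hence $g^*\le\operatorname{gap}(c,\pi)\le\pi(B\setminus K)=O(\delta^2)$. The claim follows from (4) and $U\le\delta^2\mu$. □

*Proof of Theorem 3.* Let $y$ be an optimal LP solution, and let $c:=-p$ on the links. Then

$$LP_k=c^Ty+\sum_{t\in T}p(t)(1-y(t)).$$

Define

$$T_0:=\{t\in T\mid y(t)<\delta\},\qquad T_2:=R\cup\{t\in T\mid y(t)>1-\delta\},\qquad T_1:=T\setminus(T_0\cup T_2),$$

and let $B:=T_1\cup T_2$.

Root a minimum spanning tree of $(T_2,d)$ at $r$. For $t\in T_2\setminus\{r\}$, let $\pi(t)$ be the distance from $t$ to its parent. Let $\pi:=p$ on $T_1$. Proposition 5 with $\delta'=1/2$ gives $\pi(T_2)=O(LP_k)$. Also $\pi(T_1)\le LP_k/\delta$. So $\mu(c,\pi)=O(LP_k/\delta)$.

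By Proposition 4, there is a connected set $S\ni r$ with

$$c(S)+\pi(B\setminus S)\le c^Ty+\sum_{t\in T_1}p(t)(1-y(t))+\delta\,\pi(T_2)+O(\delta)\,LP_k.$$

Join every vertex of $T_2\setminus S$ to its parent by a shortest path. The result is connected and contains $R$. Its loss is at most $c(S)+\pi(B\setminus S)+p(T_0)$. Finally,

$$p(T_0)\le(1+2\delta)\sum_{t\in T_0}p(t)(1-y(t)).$$

Hence $OPT\le(1+O(\delta))LP_k$, where $\delta=(\ln k)^{-1/200}$. □

### 4.2 Consequences and Limits

**Corollary 14.** *Fix $h$, $\Delta$ and $\varepsilon>0$. The following problems have weight-independent formulations of polynomial size whose LP bound on the minimum loss is within a factor $1+\varepsilon$ of it:*

1. *the rooted and the unrooted MWCSP on $K_h$-minor-free graphs, for all weights whose negative vertices have degree at most $\Delta$;*
2. *the rooted and the unrooted PCSTP on $K_h$-minor-free graphs of arbitrary degree.*

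*Proof.* For the rooted MWCSP, use Proposition 1 and Theorem 3 with $k=\exp(O(\varepsilon^{-200}))$. For the unrooted problem, take the convex hull of the empty solution and the $n$ rooted relaxations. Fixing a root and setting its weight to zero changes the loss and its LP bound by the same non-negative amount, so the guarantee persists.

For the PCSTP, subdivide the edges. This creates no $K_h$ minor for $h\ge4$, and all negative vertices have degree $2$. □

By Proposition 2, the same guarantee holds for the best bound obtained by splitting the weights into parts with $k$ positive vertices. It also persists if the directed cut constraints of [17] are added to $Cut^k_r$.

The last proposition shows that $k$ has to grow, and that the excluded minor cannot be dropped.

**Proposition 15.**

1. *On cycles, the supremum of $OPT/LP_k$ is at least $1+1/k$.*
2. *If the connected graphs of a class contain arbitrarily large clique minors, then for every $k$ the supremum of $OPT/LP_k$ over their rooted PCSTP instances is at least $2$.*

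*Proof.* 1. Take a cycle of $n>k$ vertices, all in $R$, and subdivide each edge by a vertex of weight $-1$. Then $OPT=n-1$. Put $y:=k/(k+1)$ on the subdividing vertices.

Given $K$, choose $k+1$ vertices of $R$ that include $r$ and $K\cap R$. They divide the cycle into $k+1$ arcs. Omitting the interior of a uniformly random arc shows $y\in Q_K$. So $LP_k\le nk/(k+1)$. Let $n\to\infty$.

2. Partition the graph into $n$ connected, pairwise adjacent branch sets, and put all of its vertices into $R$. Edges inside branch sets get cost $0$ and $y=1$. For each pair of branch sets, one joining edge gets cost $1$ and $y=1/(n-2k-1)$. All other edges get cost $n$ and $y=0$. Then $OPT=n-1$.

The set $K\cup\{r\}$ touches at most $2k+1$ branch sets. Include them entirely. Join them by unit edges to one further branch set, chosen uniformly at random and also included. Add each unit edge of $K$ with probability equal to its $y$-value. This shows $y\in Q_K$. So $LP_k\le\binom n2/(n-2k-1)$, and the ratio tends to at least $2$. □

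Together with Theorem 3, this gives a dichotomy. For the rooted PCSTP on a class of connected graphs, the gap of $Cut_r^k$ tends to $1$ uniformly if and only if the class excludes a minor.

## 5 Conclusion and Outlook

On minor-free graphs whose negative vertices have bounded degree, the inequalities with boundedly many positive coefficients determine the minimum loss of the MWCSP up to any prescribed relative error. They form a linear program of polynomial size. Dually, the idea behind the positive-vertex decomposition becomes asymptotically exact once the weights may be split freely and each part may have several positive vertices.

The result is structural. The value of $k$ obtained here is far too large for computation, and the theorem does not explain why the directed cut formulation is so often exact. The true rate lies between $1/k$ and $(\log k)^{-1/200}$.

The main question left open is whether the degree bound can be removed. It is used in Proposition 5, in the straightening argument and in the tolls. Another question is whether a similar statement holds for the directed RMWCSP on planar digraphs.

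## A Further Proofs

### A.1 Proof of Proposition 1

Replace each edge by two opposite arcs, and let $\delta^-(v)$ and $\delta^+(v)$ be the sets of arcs entering and leaving $v$. For every non-empty $A\subseteq K$, introduce non-negative variables $z_A$ and $f_A(a)$ for all arcs $a$. For every unordered pair of disjoint non-empty sets $A,A'\subseteq K$ and every vertex $v$, introduce $g_{A,A'}(v)\ge0$.

Require $y(r)=1$, $\sum_Az_A\le1$, and

$$\sum_Af_A(\delta^-(v))\le y(v)\qquad\text{for all }v\ne r.$$

For all $A$ and $v$, also require

$$f_A(\delta^-(v))+\sum_{A'}g_{A,A'}(v)+[v=r]\,z_A=f_A(\delta^+(v))+\sum_{\substack{\{A_1,A_2\}\\A_1\cup A_2=A}}g_{A_1,A_2}(v)+[A=\{v\}]\,y(v).$$

Suppose $y\in Q_K$. For each outcome of $S$, take a minimal arborescence in $G[S]$ rooted at $r$ that contains $S\cap K$. Label each arc by the set of vertices of $K$ below it, and label the root by $S\cap K$. At each vertex $v$, split the incoming label by binary steps into the outgoing labels and, if $v\in K$, the set $\{v\}$. The expected numbers of these events satisfy the system.

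Conversely, take a solution and cancel all directed cycles in each $f_A$. Place a token $A$ on $r$ with probability $z_A$, and place none with the remaining probability. A token $A$ at $v$ selects one variable on the right-hand side of its equation, with probability proportional to its value. Accordingly it moves along an arc, splits in two, or stops.

The process is finite. By induction on decreasing $|A|$, and along a topological order of the support of $f_A$, each variable equals the expected number of times it is selected.

Let $S$ consist of $r$ and the visited vertices. It is connected, and $\Pr[v\in S]\le y(v)$ for all $v$. Each $t\in K$ belongs to at most one token at a time. So the token $\{t\}$ stops at most once, and it does so with probability $y(t)$. Hence $\Pr[t\in S]=y(t)$. □
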